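\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Rev}{\mathsf{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}
\DeclareMathOperator{\conv}{conv}

\title{Assortment optimization under the perception-adjusted Luce model
with heterogeneous perception orders and constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

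\begin{document}
\maketitle

\begin{abstract}
In the perception-adjusted Luce model (PALM), customers inspect groups of
products, called levels, one after another. \citet{bst} proved that, when all
customers use the same order and every assortment is allowed, a continuous
refinement of the assortment problem is exact and some optimal assortment is
revenue-ordered by level. They asked what remains true with heterogeneous
customers or operational constraints. We prove that both conclusions hold for
\emph{every} probability distribution over the orders of the levels, and that
the refinement stays exact under arbitrary downward-closed constraints within
levels. The proof expresses revenue through the odds of a purchase against no
purchase, and bounds the curvature of these odds by comparing an optimum with
the solutions obtained by deleting a level. For $n$ products and $k$ levels,
this gives an exact algorithm that examines $n^{O(k)}$ assortments, even with
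an overall cardinality constraint. We also determine the complexity of the
original PALM when $k$ is part of the input. The unconstrained problem is
NP-hard, and the exponent $O(k)$ is optimal under the Exponential Time
Hypothesis. There is nevertheless a fully polynomial-time approximation scheme
for arbitrary $k$, which also handles a shelf-space constraint.
\end{abstract}

\section{Introduction}

A firm facing an assortment problem must decide which products to offer so that
its expected revenue is as large as possible. Under the multinomial logit model
(MNL), it suffices to offer all products whose revenue exceeds a threshold
\citep{tvr}. Results of this kind are usually fragile when customers differ. A
mixture of just two MNL classes already makes the problem NP-hard \citep{rstt}.

The \emph{perception-adjusted Luce model} (PALM) of \citet{est} extends the MNL
by letting customers go through the products level by level. It lies outside
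the class of random utility models (RUMs): adding a product can raise the sales
of another product, or raise the probability that nothing is bought.
\citet{fbv} showed that one revenue threshold per level suffices when there are
two levels, and conjectured the same for any number of levels. \citet{bst}
proved the conjecture and thereby obtained a polynomial-time algorithm for a
fixed number of levels.

Their theorem assumes that all customers perceive the levels in the same order.
If levels are brands, aisles or sections of a website, one expects different
customers to follow different orders. The theorem also assumes that the firm
may offer any set of products. Heterogeneity and constraints are both raised as
research directions by \citet[Section~4]{bst}. Their work also does not settle
whether the running time has to be exponential in the number $k$ of levels.

This paper addresses all three points.
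\begin{enumerate}
\item \emph{Structure.} The integrality theorem of \citet{bst} holds for every
distribution over the $k!$ orders of the levels and for all downward-closed
constraints within levels (Theorem~\ref{thm:main}). In particular, without
constraints, assortments that are revenue-ordered by level remain optimal
however the orders are distributed. Under any downward-closed constraint, each
level is still governed by a single threshold (Corollary~\ref{cor:threshold}).
\item \emph{Exact optimization.} For fixed $k$, the problem is polynomially
solvable with heterogeneous orders and cardinality constraints
(Theorem~\ref{thm:exact}).
\item \emph{Many levels.} For the original PALM, the unconstrained problem is
NP-hard, and under the Exponential Time Hypothesis (ETH) the exponent of an
exact algorithm must grow linearly in $k$ (Theorem~\ref{thm:hard}). There is a
fully polynomial-time approximation scheme (FPTAS) for arbitrary $k$, even with
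a shelf-space constraint (Theorem~\ref{thm:fptas}).
\end{enumerate}

\subsection{Related literature}
We first discuss work on random utility models, from which several of our
algorithmic tools come, and then work on the PALM.

\paragraph{Related results: random utility models}
\citet{rss} solve the cardinality-constrained MNL problem by sorting products
according to $u_g(r_g-\tau)$, where $u_g$ is a utility and $r_g$ a revenue, and
sweeping over $\tau$. \citet{gt} use such sweeps to build a short list of
candidates for each nest of a nested logit model. Our exact algorithm uses the
same lists; our contribution is to prove that they contain an optimum. Our
FPTAS follows the familiar pattern of guessing a denominator and solving a
rounded knapsack-type recursion, as in \citet{dgz}. For a sequential MNL model
in which the firm assigns products to stages, \citet{lmt} prove NP-hardness and
\citet{fs} give an approximation scheme. Those results do not cover the PALM,
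where the levels are fixed and share one denominator. \citet{gb} use the odds
of a product against the outside option to bound revenues of regular choice
models by MNL revenues. We work with the same odds, and combine them with the
standard device of subtracting the optimal value from all revenues
\citep{dinkelbach}. The refined assortment problem was introduced by
\citet{bfg}.

\paragraph{Related results: the PALM}
\citet{est} introduced and axiomatized the model. Besides their two-level
theorem, \citet{fbv} show that with two levels an optimal assortment contains
no product whose revenue is below the optimal value; Lemma~\ref{lem:odds}
extends this fact. The closest work is that of \citet{bst}. From it we take the
plan of passing to the refined problem and excluding fractional solutions by
first- and second-order conditions. Their curvature estimate follows a
recursion along the single perception order, and relies on optimality
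inequalities for that order. In a mixture, optimality gives such inequalities
only on average over the orders, so a different estimate is needed. Their
estimate applies to local optima, whereas ours uses global optimality.

\subsection{Paper outline and proof strategy}
Section~\ref{sec:model} defines the model and its refinement. A refined decision
amounts to choosing a point of a polygon for each level, and the goal is to show
that vertices suffice. Section~\ref{sec:integral} proves this. The starting
point is that the no-purchase probability is the same for all orders. Dividing
by it gives an objective that, at an optimum, is a sum of nonnegative terms.
Individual terms may contribute negatively to our curvature bound. Their total
effect is controlled by the fact that deleting a level cannot improve an
optimum. Section~\ref{sec:complexity} contains the algorithms and the lower
bounds, and Section~\ref{sec:conclusion} lists open questions.

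\section{Assortment Optimization with Heterogeneous Perception Orders}
\label{sec:model}

This section sets up the traditional and the refined problem, and explains how
integrality of the second gives structure to the first.

\subsection{The traditional problem}
A set $X$ of $n$ products is partitioned into nonempty levels $X_1,\dots,X_k$.
Product $g$ has utility $u_g>0$ and revenue $r_g\ge0$, and $z\ge0$ is the
utility of the outside option. For $S\subseteq X$, put $S_i=S\cap X_i$ and
\begin{equation}\label{eq:profile}
 x_i=\sum_{g\in S_i}u_g,\qquad A_i=\sum_{g\in S_i}u_gr_g,\qquad
 D=z+\sum_{i=1}^kx_i,\qquad q_i=\frac{x_i}{D}.
\end{equation}
We call $(x_i,A_i)$ the \emph{profile} of $S_i$. Level $i$ is \emph{active} if
$x_i>0$.

\begin{definition}[Random-order PALM]
Let $\pi$ be a probability distribution over the linear orders of
$[k]=\{1,\dots,k\}$. A customer draws an order $\prec$ from $\pi$ and inspects
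the levels in that order. On reaching level $i$, she buys $g\in S_i$ with
probability $u_g/D$ and continues with probability $1-q_i$. If she passes all
levels, she buys nothing.
\end{definition}

The PALM is the case in which $\pi$ is concentrated on one order. The expected
revenue is
\begin{equation}\label{eq:rev}
 \Rev=\sum_{i=1}^k\frac{A_i}{D}\,
 \E_{\prec\sim\pi}\prod_{h\prec i}(1-q_h),
\end{equation}
with $\Rev=0$ when no level is active. It depends on $S$ only through the
profiles.

A nonempty family of sets is \emph{downward closed} if it contains all subsets
of its members. Cardinality, shelf-space and matroid constraints all define
such families. Given a downward-closed $\cF\subseteq2^X$, the \emph{traditional
problem} is to maximize $\Rev(S)$ over $S\in\cF$. It is \emph{unconstrained} if
$\cF=2^X$. An assortment is \emph{revenue-ordered by level} if there are
thresholds $\tau_i$ with $S_i=\{g\in X_i:r_g\ge\tau_i\}$ for all $i$.

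\subsection{The refined problem}
Suppose each level has its own downward-closed family $\cF_i\subseteq2^{X_i}$.
A refined decision is a vector $\xi\in[0,1]^X$, under which product $g$ has
utility $\xi_gu_g$. Its profiles and its revenue are given by
\eqref{eq:profile} and \eqref{eq:rev} with these utilities and $S=X$. The
\emph{refined problem} is
\begin{equation}\label{eq:refined}
 \max\Bigl\{\Rev(\xi):\ \xi\in\prod_{i=1}^k\conv\{\one_Y:Y\in\cF_i\}\Bigr\}.
\end{equation}
By downward closure, setting any coordinates of a feasible $\xi$ to zero
preserves feasibility. The attainable profiles of level $i$ form the polygon
\[
 \cK_i=\conv\Bigl\{\Bigl(\sum_{g\in Y}u_g,\ \sum_{g\in Y}u_gr_g\Bigr):
 Y\in\cF_i\Bigr\},
\]
which may be a segment or a point. Profiles of different levels can be chosen
independently.

\begin{definition}
A feasible $\xi$ is \emph{utility-integral} if $(x_i,A_i)$ is a vertex of
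$\cK_i$ for every $i$.
\end{definition}

The coefficient of $A_i$ in \eqref{eq:rev} is positive when level $i$ is active.
Hence every profile of an optimum lies on the upper boundary of its polygon.
When $\cF_i=2^{X_i}$, this boundary is traced by adding products in decreasing
order of revenue, and its vertices correspond to complete revenue tiers. For
unconstrained optima our definition therefore agrees with that of \citet{bst},
whose main result reads as follows.

\begin{theorem}[{\citealp[Theorem~3.1]{bst}}]\label{thm:bst}
If $\pi$ is concentrated on one order and $\cF_i=2^{X_i}$ for all $i$, then
\eqref{eq:refined} has a utility-integral optimum.
\end{theorem}

\subsection{From integrality to thresholds}

\begin{proposition}\label{prop:bridge}
Suppose \eqref{eq:refined} has a utility-integral optimum. Then its optimal
value is attained by an assortment $S$ with $S_i\in\cF_i$ for all $i$.
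Moreover, $S$ can be chosen so that, for each $i$, the profile of $S_i$ is the
unique maximizer of $A-\tau x$ over $(x,A)\in\cK_i$ for all $\tau$ in some
nonempty open interval. If $\cF_i=2^{X_i}$ for all $i$, this $S$ is
revenue-ordered by level.
\end{proposition}

\begin{proof}
Every vertex of $\cK_i$ is the profile of a member of $\cF_i$, which gives $S$.
A vertex on the upper boundary of a polygon is the unique maximizer of
$A-\tau x$ for an open interval of slopes $\tau$. In the unconstrained case,
take $\tau$ in this interval and different from all revenues. The only set
$Y\subseteq X_i$ that maximizes $\sum_{g\in Y}u_g(r_g-\tau)$ is then
$\{g\in X_i:r_g\ge\tau\}$.
\end{proof}

\section{Utility-Integrality for Every Distribution of Orders}
\label{sec:integral}

Our main result removes both hypotheses of Theorem~\ref{thm:bst}. Its proof
does not use that theorem.

\begin{theorem}[Utility-integrality]\label{thm:main}
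Let $k\ge1$ and $z\ge0$, let $\pi$ be any distribution over the linear orders
of $[k]$, and let $\cF_1,\dots,\cF_k$ be any downward-closed families. Then the
refined problem \eqref{eq:refined} has a utility-integral optimum. If $z>0$ and
the optimal value is positive, then every optimum with at least two active
levels is utility-integral.
\end{theorem}

The theorem also gives information about constraints that couple the levels.

\begin{corollary}\label{cor:threshold}
Consider a random-order PALM.
\begin{enumerate}
\item[(i)] The unconstrained problem has an optimal assortment that is
revenue-ordered by level.
\item[(ii)] Let $z>0$, let $\cF\subseteq2^X$ be downward closed, and let $S$ be
optimal in $\cF$. Then there are $\tau_1,\dots,\tau_k$ such that each $S_i$
maximizes $\sum_{g\in Y}u_g(r_g-\tau_i)$ over all $Y\subseteq X_i$ with
$Y\cup(S\setminus X_i)\in\cF$.
\end{enumerate}
\end{corollary}

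\begin{proof}
Part (i) follows from Theorem~\ref{thm:main} and
Proposition~\ref{prop:bridge}. For (ii), fix $i$. Let $\cF_i$ be the family of
sets $Y$ in the statement, and let $\cF_h=2^{S_h}$ for $h\ne i$. These families
are downward closed, they allow $S$, and every assortment they allow belongs to
$\cF$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:bridge}, $\one_S$ is
optimal in the corresponding refined problem. The first-order condition on the
convex set $\cK_i$ now says that the profile of $S_i$ maximizes $A-\tau_ix$,
where $\tau_i=-(\partial\Rev/\partial x_i)/(\partial\Rev/\partial A_i)$. The
denominator is positive because $z>0$.
\end{proof}

Subsection~\ref{ss:two} treats the main case of Theorem~\ref{thm:main}, in which
$z>0$ and at least two levels are active. Subsection~\ref{ss:proof} deals with
the remaining cases.

\subsection{Optima with at least two active levels}\label{ss:two}
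Throughout this subsection, $z>0$ and the optimal value $\rho$ of
\eqref{eq:refined} is positive. For $m\in C\subseteq[k]$, let $w_{m,C}$ be the
probability under $\pi$ that $C$ consists of $m$ and the levels after $m$. Thus
$\sum_Cw_{m,C}=1$ for each $m$. Define
\begin{equation}\label{eq:Phi}
 B_m=A_m-\rho x_m,\qquad
 \varphi_C(x)=\frac1D\prod_{h\in C}\frac{D}{D-x_h},\qquad
 \Phi=\sum_{m,C}w_{m,C}\,B_m\,\varphi_C(x).
\end{equation}

\begin{lemma}[Odds form]\label{lem:odds}
Every feasible decision has $\Phi\le\rho$, with equality exactly at the optima.
At an optimum, $\xi_g=0$ whenever $r_g<\rho$, and so $B_m\ge0$ for all $m$.
\end{lemma}

\begin{proof}
Let $P_0=\prod_{h=1}^k(1-q_h)>0$. For every order,
$\sum_iq_i\prod_{h\prec i}(1-q_h)=1-P_0$. Substituting $A_m=B_m+\rho x_m$ in
\eqref{eq:rev} therefore gives
\begin{equation}\label{eq:shift}
 \Rev=\rho(1-P_0)+\sum_m\frac{B_m}{D}\,
 \E_{\prec\sim\pi}\prod_{h\prec m}(1-q_h)=\rho+P_0(\Phi-\rho).
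\end{equation}
This proves the first claim. Next, since $D-x_\ell$ does not depend on $x_\ell$,
\begin{equation}\label{eq:logder}
 D\,\frac{\partial\log\varphi_C}{\partial x_\ell}
 =-\one\{\ell\notin C\}-\sum_{h\in C\setminus\{\ell\}}\frac{x_h}{D-x_h}\le0 .
\end{equation}
Suppose an optimum uses a product with $r_g<\rho$. Delete all such products,
and let $\tilde x$ and $\tilde B$ be the new values. Then $\tilde x\le x$ and
$\tilde B_m\ge\max\{B_m,0\}$, so \eqref{eq:logder} gives
\[
 \tilde B_m\varphi_C(\tilde x)\ge\tilde B_m\varphi_C(x)\ge B_m\varphi_C(x).
\]
For some $m$, the last inequality is strict for every $C$. Hence $\Phi$ rises
above $\rho$, a contradiction.
\end{proof}

Fix an optimum and a level $j$. By Lemma~\ref{lem:odds}, the numbers
$w_{m,C}B_m\varphi_C(x)/\rho$ form a probability distribution on the pairs
$(m,C)$. Until the end of this subsection, $\E$ denotes expectation under this
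distribution. Put
\[
 t_h=\frac{x_h}{D-x_h}\quad(h\ne j),\qquad t_j=0,\qquad T=\sum_{h=1}^kt_h ,
\]
and define the random variables
\begin{equation}\label{eq:rv}
 \chi=\one\{j\notin C\},\qquad a=\sum_{h\in C}t_h,\qquad b=T-a,\qquad
 p=\sum_{\substack{h,\ell\in C\\ h<\ell}}t_ht_\ell .
\end{equation}
Note that $T>0$ exactly when some level other than $j$ is active.

\begin{lemma}[Deletion inequality]\label{lem:delete}
We have $\E[\,b(1+a)+p\,]\le1$. If $T>0$, then $a>0$ with positive probability.
\end{lemma}

\begin{proof}
Delete all products of a level $\ell\ne j$. This multiplies the term $(m,C)$ of
$\Phi$ by a factor $F_\ell$. Here $F_\ell=0$ if $m=\ell$, and otherwise
$F_\ell$ is the ratio of the new value of $\varphi_C$ to the old one. The new
decision is feasible, so Lemma~\ref{lem:odds} gives $\E F_\ell\le1$.

We bound $F_\ell$ from below. The factor $1/D$ of $\varphi_C$ is multiplied by
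$1+t_\ell$. If $\ell\in C$, the factor indexed by $\ell$ is divided by
$1+t_\ell$. The factor indexed by $h\in C\setminus\{\ell\}$ is multiplied by
\[
 \frac{(D-x_\ell)(D-x_h)}{D(D-x_\ell-x_h)}
 =\Bigl(1-\frac{x_\ell x_h}{(D-x_\ell)(D-x_h)}\Bigr)^{-1}\ge1+t_\ell t_h ,
\]
an inequality that also holds for $h=j$. Consequently
\begin{equation}\label{eq:F}
 F_\ell-1\ \ge\
 \begin{cases}
  t_\ell(1+a), & \ell\notin C,\\
  t_\ell(a-t_\ell), & \ell\in C\setminus\{m\},\\
  -1, & \ell=m.
 \end{cases}
\end{equation}
Each pair of elements of $C$ contains an element other than $m$, so
$\sum_{\ell\in C\setminus\{m\}}t_\ell(a-t_\ell)\ge p$. Summing \eqref{eq:F}
over $\ell\ne j$ and using $t_j=0$, we get
\[
 \sum_{\ell\ne j}(F_\ell-1)\ge b(1+a)+p-1 .
\]
Taking expectations proves the first claim.

Now suppose $t_\ell>0$ for some $\ell$, while $a=0$ almost surely. Then
$\ell\notin C$ almost surely, and \eqref{eq:F} gives
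$\E F_\ell\ge1+t_\ell>1$. This contradiction proves the second claim.
\end{proof}

\begin{lemma}[Curvature]\label{lem:curvature}
Let $\alpha\in\mathbb R$, and let $\psi(s)$ be the value of $\Phi$ when
$(x_j,B_j)$ is replaced by $(x_j+s,B_j+\alpha s)$. If $T>0$ and $\psi'(0)=0$,
then $\psi''(0)>0$.
\end{lemma}

\begin{proof}
Primes denote derivatives in $s$ at $s=0$. By \eqref{eq:logder},
$\varphi_C'/\varphi_C=-(\chi+a)/D$. Also $Dt_h'=-t_h-t_h^2$, and
$\sum_{h\in C}t_h^2=a^2-2p$, so that $Da'=-(a+a^2-2p)$. Using $\chi^2=\chi$,
\begin{equation}\label{eq:second}
 \frac{D^2\varphi_C''}{\varphi_C}
 =(\chi+a)^2+(\chi+a)+(a+a^2-2p)=2\bigl[(\chi+a)(1+a)-p\bigr].
\end{equation}
Let $G=\sum_Cw_{j,C}\varphi_C>0$ be the coefficient of $B_j$ in $\Phi$. The
hypothesis $\psi'(0)=0$ reads
\begin{equation}\label{eq:foc}
 \alpha G=\frac{\rho}{D}\,\E[\chi+a].
\end{equation}
In particular, $\alpha\ge0$. Every set $C$ that occurs in $G$ contains $j$, so
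it has $\chi+a=a\le T$. Thus $G'\ge-TG/D$. Together with \eqref{eq:second} and
\eqref{eq:foc}, this yields
\begin{align*}
 \frac{D^2}{2\rho}\,\psi''(0)
 &=\E\bigl[(\chi+a)(1+a)-p\bigr]+\frac{D^2}{\rho}\,\alpha G'\\
 &\ge\E\bigl[(\chi+a)(1+a)-p\bigr]-T\,\E[\chi+a]=\E Z,
\end{align*}
where $Z=(\chi+a)(1-b)-p$. It remains to show that $\E Z>0$.

If $T\le1$, then $1-b\ge a$. Since $p\le a^2/2$, we obtain
$Z\ge a^2-p\ge a^2/2$. The second claim of Lemma~\ref{lem:delete} gives
$\E Z>0$.

If $T>1$, the first claim of Lemma~\ref{lem:delete} gives
\[
 \E Z\ge\E\bigl[Z+b(1+a)+p-1\bigr]
 =\E\bigl[\chi(1-b)+T-1\bigr]
 =\E\bigl[\chi a+(1-\chi)(T-1)\bigr].
\]
The last integrand is nonnegative, and it is positive whenever $a>0$. So again
$\E Z>0$.
\end{proof}

\begin{proposition}\label{prop:two}
Let $z>0$ and $\rho>0$. Every optimum of \eqref{eq:refined} with at least two
active levels is utility-integral.
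\end{proposition}

\begin{proof}
Suppose $(x_j,A_j)$ is not a vertex of $\cK_j$. Then it is the midpoint of a
nondegenerate segment in $\cK_j$, and it maximizes $\Phi$ on that segment. The
segment is not vertical, because $\Phi$ is strictly increasing in $A_j$. We may
therefore parametrize it as in Lemma~\ref{lem:curvature}, and optimality gives
$\psi'(0)=0$ and $\psi''(0)\le0$. Some level other than $j$ is active, so
$T>0$. This contradicts Lemma~\ref{lem:curvature}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ss:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second statement is Proposition~\ref{prop:two}, so we prove the first. The
origin is a vertex of every $\cK_i$. Hence $\xi=0$ is a utility-integral optimum
if no feasible decision has positive revenue. Assume from now on that some
decision does.

If $z>0$, an optimum exists by compactness. By Proposition~\ref{prop:two}, we
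may assume that it has exactly one active level. If $z=0$, choose a product of
largest revenue among those that can be offered alone. Offered alone, it is
bought with probability one. By downward closure, no feasible decision uses a
product of higher revenue. So in this case too there is an optimum with exactly
one active level.

Let $j$ be that level and let $\rho$ be the optimal value. When only level $j$
is active, the revenue is $A_j/(z+x_j)$. The affine function $A-\rho(z+x)$ is
therefore nonpositive on $\cK_j$, and it vanishes at a nonzero point. Write this
point as a convex combination of vertices with positive weights. The function
vanishes at each of these vertices, and one of them is nonzero. That vertex,
with all other levels inactive, gives a utility-integral optimum.
\end{proof}

The theorem allows customers to differ in their perception orders. The next
example shows that it does not extend to customers who differ in their outside
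utility.

\begin{example}\label{ex:z}
All customers use the order $1\prec2\prec3$. Level~1 has two products with
utilities $1$ and $2$ and revenue $0$. Levels 2 and 3 have one product each,
with $(u,r)=(8,1)$ and $(u,r)=(1,100)$. The outside utility is $1$ with
probability $\omega^{-3/2}$, and $\omega$ otherwise. As $\omega\to\infty$, the
revenue of $S$ is
\[
 \omega^{-1}\sum_{g\in S}u_gr_g+\omega^{-3/2}R_1(S)+O(\omega^{-2}),
\]
where $R_1$ is the PALM revenue for $z=1$. For large $\omega$, an optimum thus
offers levels 2 and 3 and, subject to this, maximizes
$R_1=10(108D-800)/D^3$ with $D=10+x_1$. For $x_1=0,1,2,3$, the values are
$2.800$, $2.915$, $2.870$ and $2.749$ to three decimals. The unique optimum
therefore contains only the first product of level~1. It remains the unique
optimum if the second product is given a small enough positive revenue, and it
is then not revenue-ordered by level.
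\end{example}

\section{Algorithms and Computational Complexity}\label{sec:complexity}

In this section all data are rational, $\pi$ is given as a list of orders with
their probabilities, and $|I|$ is the length of the input.

\subsection{A fixed number of levels}

\begin{theorem}\label{thm:exact}
Under the random-order PALM, an optimal assortment subject to $|S|\le\kappa$
and $|S_i|\le\kappa_i$ for $i\in[k]$ can be found in time
$n^{O(k)}|I|^{O(1)}$.
\end{theorem}

\begin{proof}
For each level $i$, consider the lines $\tau\mapsto u_g(r_g-\tau)$ with
$g\in X_i$. The crossings of distinct lines cut $\mathbb R$ into $O(n^2)$ open
intervals. On each interval, sort $X_i$ by decreasing value, ordering identical
lines by index. Let $\mathcal L_i$ consist of all prefixes of these orderings,
including the empty one, so that $|\mathcal L_i|=O(n^3)$. The algorithm returns
the best feasible assortment with $S_i\in\mathcal L_i$ for all $i$.

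To see that it is correct, let $S^*$ be optimal and put
$\cF_i=\{Y\subseteq X_i:|Y|\le|S_i^*|\}$. These families allow $S^*$, and every
assortment they allow is feasible. By Theorem~\ref{thm:main} and
Proposition~\ref{prop:bridge}, they allow an optimal assortment whose $i$th
profile is the unique maximizer of $A-\tau_ix$ on $\cK_i$, where we may choose
$\tau_i$ away from all crossings. The sum $\sum_{g\in Y}u_g(r_g-\tau_i)$ is
maximized over $\cF_i$ by a prefix of the ordering at $\tau_i$. By uniqueness,
this prefix has the required profile. The union of these prefixes is feasible
and optimal.
\end{proof}

\subsection{Hardness for many levels}
In \textsc{Subset Sum}, we are given $N$ positive integers and a target $W$, and
ask whether some of the integers add up to $W$. The problem is NP-hard. Under
ETH, there is also a constant $\gamma>0$ such that instances with $O(N)$-bit
numbers cannot be solved in time $O(2^{\gamma N})$. This is the sparsification
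lemma of \citet{ipz} combined with the standard reduction from 3-SAT; see also
\citet{ekmr}.

\begin{theorem}\label{thm:hard}
The unconstrained assortment problem under the PALM with a single order is
NP-hard, even if every level contains one product. Under ETH, the unconstrained
problem with $k$ levels cannot be solved in time $f(k)|I|^{o(k)}$ for any
function $f$.
\end{theorem}

\begin{proof}
Let $W$ be a positive integer. Let $L_1,\dots,L_d$ be finite sets of
nonnegative integers, each containing $0$ and at least one other element. We
construct an instance with $d+1$ levels whose optimal value decides whether
there are $v_i\in L_i$ with $\sum_iv_i=W$.

\emph{Construction.} Let $\eta_0\in(0,1/10]$ be a rational absolute constant,
chosen below. Put
\[
 \Lambda=\max\Bigl\{W,\sum_i\max L_i\Bigr\},\qquad
 \eta=\frac{\eta_0}{\Lambda^3},\qquad \delta=\eta\Lambda,\qquad
 \theta=\frac{\eta W}{2},\qquad z=\frac45 .
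\]
The levels are perceived in the order $0,1,\dots,d$. Level $0$ has one product,
with utility $1/5$ and revenue $4$. For each pair $v<v'$ of consecutive elements
of $L_i$, level $i$ has a product with
\[
 u=\eta(v'-v),\qquad r=1+\theta-\tfrac12\eta(v+v') .
\]
These revenues are positive and strictly decreasing along $L_i$. By telescoping,
the revenue-ordered subsets of level $i$ have exactly the profiles
\[
 x_i=\eta v_i,\qquad A_i=x_i+\theta x_i-\tfrac12x_i^2\qquad(v_i\in L_i).
\]
By Corollary~\ref{cor:threshold}(i), only these subsets need to be considered.
Write $s=\sum_{i\ge1}x_i\le\delta$ and $s_2=\sum_{i\ge1}x_i^2$.

\emph{Revenue.} If level $0$ is not offered, the revenue is at most
$(1+\theta)\delta/z<1/2$. If it is offered, then $D=1+s$ and
\[
 \Rev=\frac{4}{5D}+\Bigl(1-\frac1{5D}\Bigr)V,\qquad
 V=1-\prod_{i\ge1}(1-q_i)
 +\sum_{i\ge1}\frac{\theta x_i-x_i^2/2}{D}\prod_{1\le h<i}(1-q_h).
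\]
All implied constants below are absolute. The Bonferroni inequalities give
\[
 1-\prod_{i\ge1}(1-q_i)=\frac sD-\frac{s^2-s_2}{2D^2}+O(\delta^3)
 =s-\frac32s^2+\frac12s_2+O(\delta^3).
\]
Moreover, $\sum_{i\ge1}|\theta x_i-x_i^2/2|\le\delta^2$, and each multiplier
$D^{-1}\prod_{1\le h<i}(1-q_h)$ lies in $[1-2\delta,1]$. So the last sum in $V$
equals $\theta s-s_2/2+O(\delta^3)$. The terms in $s_2$ cancel, leaving
$V=s+\theta s-\frac32s^2+O(\delta^3)$. Therefore
\begin{align}
 \Rev&=\tfrac45(1-s+s^2)+\bigl(\tfrac45+\tfrac15s\bigr)
       \bigl(s+\theta s-\tfrac32s^2\bigr)+O(\delta^3)\notag\\
 &=\frac45+\frac{4\theta s-s^2}{5}+O(\delta^3)
 =\frac45+\frac{\eta^2}{5}\Bigl(W^2-\bigl(\textstyle\sum_iv_i-W\bigr)^2\Bigr)
 +O(\delta^3).\label{eq:gap}
\end{align}
Since $\delta^3=\eta_0\eta^2$, we can fix $\eta_0$ so that the error in
\eqref{eq:gap} is at most $\eta^2/20$ in absolute value. The optimal revenue is
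then at least $\frac45+\frac{\eta^2}{5}(W^2-\frac12)$ if and only if
$\sum_iv_i=W$ has a solution.

\emph{Consequences.} Take a \textsc{Subset Sum} instance with integers
$y_1,\dots,y_N$. The choice $L_i=\{0,y_i\}$ proves NP-hardness with one product
per level.

For the second claim, fix $k$ and suppose the numbers have $O(N)$ bits. Split
them into $d=k-1$ groups of nearly equal size, and let $L_i$ be the set of
subset sums of group $i$. The resulting instance has length
$2^{N/(k-1)}N^{O(1)}$ and is built within a bound of the same form. For a large
enough fixed $k$, an algorithm running in time $f(k)|I|^{o(k)}$ would thus solve
\textsc{Subset Sum} in time $O(2^{\gamma N})$, contradicting ETH.
\end{proof}

\subsection{Approximation for any number of levels}
When $z=0$, the best single feasible product is optimal, as in
Subsection~\ref{ss:proof}. We therefore assume $z>0$. Write
$u(S)=\sum_{g\in S}u_g$, and similarly for other weights. For a downward-closed
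$\cF\subseteq2^X$, let $\OPT=\max_{S\in\cF}\Rev(S)$, and let
\[
 M=\max_{S\in\cF}\frac{\sum_{g\in S}u_gr_g}{z+u(S)}
\]
be the optimal MNL revenue. The following comparison controls the rounding
error of our FPTAS. It also bounds the gain from refinement under constraints
that couple the levels.

\begin{proposition}\label{prop:mnl}
Under the random-order PALM, every MNL-optimal $S\in\cF$ satisfies
\[
 (1-1/\eu)M\le\Rev(S)\le\OPT
 \le\max\bigl\{\Rev(\xi):\xi\in\conv\{\one_Y:Y\in\cF\}\bigr\}\le M .
\]
\end{proposition}

\begin{proof}
The linear inequality $\sum_g\xi_gu_g(r_g-M)\le Mz$ holds for $\xi=\one_Y$ with
$Y\in\cF$, and hence on the convex hull. So $\Rev(\xi)\le\sum_iA_i/D\le M$.

For $\xi=\one_S$ the inequality is tight. By downward closure, $r_g\ge M$ for
all $g\in S$. The numbers $A_i-Mx_i$ are therefore nonnegative, and they add up
to $Mz$. Let $Q=\sum_iq_i=1-z/D$, so that $P_0\le\eu^{-Q}$. The first equality
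in \eqref{eq:shift} holds with any number in place of $\rho$, and each product
in it is at least $P_0$. Using it with $M$ gives
\[
 \Rev(S)\ge M(1-P_0)+P_0\frac{Mz}{D}=M(1-QP_0)
 \ge M(1-Q\eu^{-Q})\ge(1-1/\eu)M. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:fptas}
Consider the PALM with a single order and any number of levels, subject to a
shelf-space constraint $c(S)\le\bar c$, where $c_g\ge0$ and $\bar c\ge0$. For
every rational $\varepsilon\in(0,1)$, a feasible assortment with revenue at
least $(1-\varepsilon)\OPT$ can be found in time polynomial in $|I|$ and
$1/\varepsilon$.
\end{theorem}

\begin{proof}
It suffices to achieve the ratio $1-18\varepsilon$ when $1/\varepsilon$ is an
integer. Let the order be $1,\dots,k$, and ignore products with $c_g>\bar c$.
Let $L=\max_gu_gr_g/(z+u_g)\le\OPT$. If no product remains or $L=0$, the empty
assortment is optimal, so assume $L>0$. Put $H=n/\varepsilon$.

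\emph{Algorithm.} Try each $\Delta=z(1+\varepsilon)^\ell$, $\ell=0,1,\dots$, up
to the first value that is at least $z+u(X)$. There are polynomially many such
values. For a given $\Delta$, ignore products with $z+u_g>\Delta$, and set
\[
 \hat u_g=\Bigl\lfloor\frac{Hu_g}{\Delta}\Bigr\rfloor\le H,\qquad
 \hat a_g=\Bigl\lfloor\frac{Hu_gr_g}{\Delta L}\Bigr\rfloor\le H .
\]
For an assortment with $\hat u(S)\le H$, define integers $V_i\in[0,nH]$ by
\begin{equation}\label{eq:dp}
 V_{k+1}=0,\qquad
 V_i=\hat a(S_i)+\bigl\lfloor(1-\hat u(S_i)/H)\,V_{i+1}\bigr\rfloor .
\end{equation}
Call $(\sum_{h\ge i}\hat u(S_h),V_i)$ the \emph{state} of $S$ at level $i$.

For each level $i$ and each attainable pair $(\hat u(S_i),\hat a(S_i))$, the
usual knapsack recursion finds a subset of $X_i$ with that pair that uses least
space. By \eqref{eq:dp}, the state at level $i$ is determined by this pair and
the state at level $i+1$. A backward pass over the levels therefore finds, for
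every attainable state at level $1$, an assortment with that state that uses
least space. There are $O(nH^2)$ pairs and states per level, so this takes
polynomial time. Among the feasible assortments found for all $\Delta$, return
one of largest true revenue.

\emph{Analysis.} Let $S^*$ be optimal, with denominator $D^*$. Take $\Delta$
with $D^*\le\Delta\le(1+\varepsilon)D^*$. No product of $S^*$ is ignored, and
$\hat u(S^*)\le H$. So the algorithm finds a feasible $S'$ with the same state
at level $1$ as $S^*$. For $S\in\{S^*,S'\}$, define
\[
 \widetilde R(S)=\sum_i\frac{A_i}{\Delta}
 \prod_{h<i}\Bigl(1-\frac{\hat u(S_h)}{H}\Bigr).
\]
The value $V_1$ arises from $H\widetilde R(S)/L$ by at most $n+k\le2n$
downward roundings, each of which loses at most $1$. Hence
$0\le\widetilde R(S)-LV_1/H\le2\varepsilon L$, and so
\begin{equation}\label{eq:round}
 \widetilde R(S')\ge\widetilde R(S^*)-2\varepsilon\OPT .
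\end{equation}

Since $\hat u(S')=\hat u(S^*)$, we have
$|u(S')-u(S^*)|\le n\Delta/H=\varepsilon\Delta$. Both assortments thus have
denominators with $|1-D/\Delta|\le2\varepsilon$. For both, it follows that
\[
 \sum_h\Bigl|\frac{x_h}{D}-\frac{\hat u(S_h)}{H}\Bigr|
 \le\Bigl|1-\frac D\Delta\Bigr|+\frac nH\le3\varepsilon .
\]
Two products of numbers in $[0,1]$ differ by at most the sum of the absolute
differences of their factors. With Proposition~\ref{prop:mnl}, we conclude that
\[
 |\widetilde R(S)-\Rev(S)|\le(2\varepsilon+3\varepsilon)\sum_i\frac{A_i}{D}
 \le5\varepsilon M\le8\varepsilon\OPT .
\]
Together with \eqref{eq:round}, this gives $\Rev(S')\ge(1-18\varepsilon)\OPT$.
\end{proof}

\section{Concluding remarks and open questions}\label{sec:conclusion}
Revenue ordering by level does not require customers to agree on the order of
the levels. It holds for every distribution of orders, and the underlying
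integrality property survives arbitrary downward-closed constraints within
levels. For the original PALM, optimizing the thresholds is NP-hard, and under
ETH enumerating them is optimal up to a constant factor in the exponent. The
optimal revenue can nevertheless be approximated arbitrarily well in polynomial
time.

Two questions remain open. First, our customers share the partition into levels.
If some customers perceive several levels as tied, the no-purchase probability
varies across customers and \eqref{eq:shift} no longer applies. We do not know
whether revenue ordering then persists within the groups of products that are
tied for everyone. Second, when both $k$ and $\pi$ are arbitrary,
Proposition~\ref{prop:mnl} gives the ratio $1-1/\eu$ whenever the constrained
MNL problem can be solved, while our FPTAS needs a single order. It would be
interesting to determine the best ratio achievable in polynomial time in this
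setting.

\end{document}
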